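# Hilbert vs. Banach Spaces for a Known Distribution: A Sharp Threshold for Exponential Advantage

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a Hilbert space can imitate a uniformly convex, uniformly smooth reproducing kernel Banach space (RKBS) with uniformly bounded point evaluations, when it may be tailored to both the RKBS and the input distribution. Let the RKBS be real and separable with Rademacher type $s>1$, let its dual have type $t>1$, and put $\kappa=2-1/s-1/t$. In the worst case over such spaces and over distributions, the best $n$ features approximate the unit ball with $L^1$ error of order $n^{1/2-\kappa}$ if $\kappa>1/2$, and of order $(\log n)^{-\kappa}$ if $\kappa\le1/2$. The same orders govern the comparison of Banach and Hilbert embeddings of measures with bounded densities. Thus a dual of type 2 forces a polynomial simulation by kernels. For every $t<2$, in contrast, some RKBS has an exponential sample advantage over all kernel machines whose kernel is chosen without the labels. The construction also gives a uniformly convex space with $n$-dimensional subspaces at distance $n^{1/2-o(1)}$ from Euclidean space.

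## 1 Introduction

Reproducing kernel Banach spaces were introduced in the hope that their more varied geometry would let a learner do things that are impossible in a reproducing kernel Hilbert space (RKHS) [22]. Sriperumbudur, Fukumizu and Lanckriet [18] examined this hope by embedding probability measures into the dual $\mathcal B'$ of a uniformly convex, uniformly smooth RKBS $\mathcal B$. They showed that the resulting distance $\gamma_K$ can be estimated from $m$ samples at the rate $m^{-(1-1/t)}$ if $\mathcal B'$ has type $t$. They also found $\gamma_K$ more expensive to compute than its Hilbert counterpart, the maximum mean discrepancy (MMD) [8], and asked for efficient algorithms. How much can be gained in return for this expense remained unclear.

Several separations between the two settings are known. Some Banach spaces of functions lie in no RKHS with a bounded kernel [17]. Fixed features can be exponentially worse than neural networks [3, 11], but the underlying Banach spaces are of $\ell^1$ kind, have no nontrivial type, and fall outside the framework of [18]. In the other direction, some learnable margin classes embed in no learnable Banach space [2]. Closest to our work is the recent construction, from expanders of large girth, of a superreflexive space whose sphere does not embed uniformly in Hilbert space [23]. That construction concerns sparse matrices, whereas a separation for bounded densities with respect to a known distribution requires dense ones.

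In this paper, we determine the largest possible gap in the latter setting. *First*, in Section 4.1, we prove that an RKHS can always imitate $\mathcal B$ at the rate

$$
r(n):=\begin{cases}n^{1/2-\kappa},&\kappa>1/2,\\ (\log n)^{-\kappa},&\kappa\le 1/2,\end{cases}\qquad \kappa:=2-\frac1s-\frac1t, \tag{1}
$$

where $s,t\in(1,2]$ are types of $\mathcal B$ and $\mathcal B'$. The polynomial case rests on classical results of Kwapień and Tomczak-Jaegermann [12, 19]. *Second*, and this is our main result, we construct for every $(s,t)$ a space for which this rate cannot be improved (Section 4.2). *Third*, in Section 4.3, we deduce for $\kappa\le1/2$ an exponential gap in the sample complexity of classification. We also show that statistical query algorithms, which access the data only through approximate expectations, cannot estimate $\gamma_K$ efficiently in this space.

The construction also answers a question in the local theory of Banach spaces. Milman and Wolfson [15] proved that the $n$-dimensional subspaces of a space of nontrivial type are at distance $o(\sqrt n)$ from Euclidean space. It has been asked whether this distance must be $O(n^\beta)$ for some $\beta<1/2$ (see [20, §27] and [13]), and we know of no earlier answer. Corollary 8 shows that it need not be, even in a uniformly convex space.

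Section 5 describes the construction. All proofs are collected in the appendix.

## 2 Notation

All spaces are real. We write $p'=p/(p-1)$, $\|\cdot\|_p$ for the $\ell^p$ norm, and $\varrho_j$ for independent random signs. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $s$, $t$ and the type constants defined below.

For a probability measure $\mathbb P$ on a measurable space $\mathcal X$, $\mathscr D(\mathbb P)$ is the set of probability measures with $\mathbb P$-density at most 2. The set $\mathscr K$ consists of the kernels $k(x,y)=\langle\varphi(x),\varphi(y)\rangle$, where $\varphi$ is a measurable map into the unit ball of $\ell^2$. The MMD of such a kernel is $\gamma_k(\mathbb Q_1,\mathbb Q_2)=\|\int\varphi\,d(\mathbb Q_1-\mathbb Q_2)\|_2$.

## 3 Preliminaries: Reproducing Kernel Banach Spaces and Type

Following [22], an RKBS is a reflexive Banach space $\mathcal B$ such that $\mathcal B$ and $\mathcal B'$ are both realized as spaces of functions on $\mathcal X$ with continuous point evaluations. Evaluation of $f\in\mathcal B$ at $x$ is represented by $K(\cdot,x)\in\mathcal B'$. A uniformly convex and uniformly Fréchet differentiable RKBS is called an s.i.p. (semi-inner-product) RKBS.

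We call $\mathcal B$ *admissible* if it is a separable s.i.p. RKBS of measurable functions with $\sup_x\|K(\cdot,x)\|_{\mathcal B'}\le1$. The distance of [18] is then

$$
\gamma_K(\mathbb Q_1,\mathbb Q_2)=\Big\|\int K(\cdot,x)\,d(\mathbb Q_1-\mathbb Q_2)(x)\Big\|_{\mathcal B'}=\sup_{\|f\|_{\mathcal B}\le1}\int f\,d(\mathbb Q_1-\mathbb Q_2).
$$

**Definition 1** (Type). *A Banach space $E$ has type $t$ with constant $T$ if $(\mathbb E\|\sum_j\varrho_jx_j\|^2)^{1/2}\le T(\sum_j\|x_j\|^t)^{1/t}$ for all finite families in $E$.*

By Kahane's inequality this agrees with the definition in [18]. Type passes to subspaces and quotients. By Minkowski's inequality it also passes to $\ell^2$-sums of spaces with a common type constant. We use the following known results.

**Theorem 2.**

- *$(a_1)$ [12, 19] If $E$ has type $s$ and $E'$ has type $t$, then every subspace of $E$ of dimension at most $n$ has a Euclidean norm with $\|f\|\le|f|\le Cn^{1-\kappa}\|f\|$. If $s=t=2$, then $E$ itself has such a norm, with factor $C$.*
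- *$(a_2)$ [7] If a closed subspace $Y\subset Z$ and the quotient $Z/Y$ are superreflexive, then so is $Z$.*
- *$(a_3)$ [6, 16] Uniformly convex spaces are superreflexive. A superreflexive space has some type greater than 1, and has an equivalent norm that is both uniformly convex and uniformly Fréchet differentiable.*

Statement $(a_1)$ is the usual bound $Cn^{1/s-1/q}$ for type $s$ and cotype $q$, since type $t$ of $E'$ gives cotype $q=t'$ for $E$.

## 4 Hilbert Space Simulation of an RKBS

We measure the quality of a simulation in two ways, one for functions and one for measures.

**Definition 3.** *For an admissible $\mathcal B$ and a probability measure $\mathbb P$, let*

$$
d_n(\mathcal B,\mathbb P):=\inf_{\substack{V\subset L^1(\mathbb P)\\ \dim V\le n}}\ \sup_{\|f\|_{\mathcal B}\le1}\ \inf_{v\in V}\|f-v\|_{L^1(\mathbb P)},
$$

$$
e_n(\mathcal B,\mathbb P):=\inf_{k\in\mathscr K}\ \sup\big\{\gamma_K(\mathbb Q_1,\mathbb Q_2):\ \mathbb Q_1,\mathbb Q_2\in\mathscr D(\mathbb P),\ \gamma_k(\mathbb Q_1,\mathbb Q_2)\le n^{-1/2}\big\}.
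$$

The Kolmogorov width $d_n$ is the error of the best $n$ features. The number $e_n$ is the largest Banach distance that the best MMD shrinks to $n^{-1/2}$, which is the order of accuracy guaranteed for an MMD by $n$ samples. Both the features and the kernel may depend on $\mathcal B$, $\mathbb P$ and $n$.

### 4.1 How well can an RKHS imitate $\mathcal B$?

**Theorem 4** (Simulation). *Let $\mathcal B$ be admissible, let $\mathcal B$ have type $s$ and $\mathcal B'$ have type $t$, where $s,t\in(1,2]$. Then for every $\mathbb P$ and $n\ge2$,*

$$
d_n(\mathcal B,\mathbb P)\le Cr(n)\qquad\text{and}\qquad e_n(\mathcal B,\mathbb P)\le Cr(n).
$$

*In addition, there are fewer than $n$ measurable functions $g_i:\mathcal X\to[-1,1]$ such that, for all $\mathbb Q_1,\mathbb Q_2\in\mathscr D(\mathbb P)$,*

$$
\Big|\int g_i\,d(\mathbb Q_1-\mathbb Q_2)\Big|\le\frac1n\ \text{ for all }i\quad\Longrightarrow\quad\gamma_K(\mathbb Q_1,\mathbb Q_2)\le Cr(n). \tag{2}
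$$

The examples in [18] are built from $L^q$ spaces, for which one can take $\kappa=1/2+1/\max(q,q')$. Admissible spaces of that kind therefore always lie on the polynomial side of (1).

### 4.2 When is the gap exponential?

The logarithmic case of Theorem 4 might look like a weakness of its proof. The following result shows that it is the truth, including at the threshold $\kappa=1/2$.

**Theorem 5** (Separation). *For all $s,t\in(1,2]$ there is an admissible RKBS $\mathcal B_{s,t}$ on $\mathbb N$, of type $s$ and with dual of type $t$, whose embedding of probability measures is injective and for which the following hold.*

*(a) For every $n\ge2$ there is a $\mathbb P$ such that $d_n(\mathcal B_{s,t},\mathbb P)$ and $e_n(\mathcal B_{s,t},\mathbb P)$ are both at least $c\,r(n)$.*

*(b) If $\kappa\le1/2$, there is a single $\mathbb P$ such that both are at least $c(\log n)^{-\kappa}(\log\log n)^{-2}$ for all $n\ge16$.*

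So, as $\epsilon\to0$, the worst-case number of features needed for accuracy $\epsilon$ is $\Theta(\epsilon^{-2/(2\kappa-1)})$ if $\kappa>1/2$, and $\exp(\Theta(\epsilon^{-1/\kappa}))$ otherwise. In terms of the single exponent $t$ that governs the estimation rate in [18], we obtain a dichotomy.

**Corollary 6.** *(a) If $\mathcal B$ is admissible and $\mathcal B'$ has type 2, then $d_n$ and $e_n$ are $O(n^{-\alpha})$ for some $\alpha>0$, uniformly in $\mathbb P$.*

*(b) Let $1<t<2$. If $\mathcal B$ is admissible and $\mathcal B'$ has type $t$, then $d_n$ and $e_n$ are $O((\log n)^{-(1-1/t)})$. For every $\eta>0$ there are such a space and a single $\mathbb P$ for which both are $\Omega((\log n)^{-(1-1/t)-\eta})$.*

In other words, the condition that yields the parametric rate $m^{-1/2}$ also limits the advantage over Hilbert spaces to a polynomial one. An arbitrarily small loss in the exponent makes room for an exponential advantage.

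### 4.3 Classification and computation

Let $X_1,\dots,X_m$ be i.i.d. from $\mathbb P$ and labeled by a function $y$ with values $\pm1$. The *error* of $f$ is $\mathbb P(yf\le0)$. By a *kernel machine* we mean any rule whose output lies in the span of $1,k(\cdot,X_1),\dots,k(\cdot,X_m)$, where the kernel $k$ is arbitrary but is chosen without the labels or the target.

A *statistical query* of tolerance $\delta$ to an unknown $\mathbb Q$ submits a function $\psi:\mathcal X\to[-1,1]$ and receives an arbitrary number within $\delta$ of $\int\psi\,d\mathbb Q$.

**Theorem 7.** *Let $\kappa\le1/2$ and $\mathcal B=\mathcal B_{s,t}$. For every sufficiently large power of two $N$, there are a distribution $\mathbb P$ and $N$ labeling functions such that the following hold with $\epsilon=c(\log N)^{-\kappa}$.*

*(a) For each of these labelings $y$, the function of least $\mathcal B$-norm satisfying $y(X_j)f(X_j)\ge1$ for all $j$ has expected error at most $C\epsilon^{-1}m^{-(1-1/t)}$.*

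*(b) If $m\le cN$, every kernel machine has expected error at least $0.49$ for one of these labelings.*

*(c) Every statistical query algorithm that distinguishes, with probability at least $2/3$, the case $\mathbb Q=\mathbb P$ from the case $\mathbb Q\in\mathscr D(\mathbb P)$, $\gamma_K(\mathbb P,\mathbb Q)\ge\epsilon$, needs at least $cN\delta^2$ queries of tolerance $\delta$.*

Here $N=\exp(\Theta(\epsilon^{-1/\kappa}))$, while $O(\epsilon^{-t'})$ samples suffice for small constant error in (a) and, by [18, Theorem 9], for the testing problem in (c). When $\kappa>1/2$, (2) solves that testing problem with polynomially many queries of inverse polynomial tolerance. The threshold $\kappa=1/2$ is therefore also the threshold for statistical query complexity.

**Corollary 8.** *For every $n\ge2$, the uniformly convex space $\mathcal B_{s,t}'$ has an $n$-dimensional subspace whose Banach–Mazur distance from Euclidean space is at least $c\sqrt n\,r(n)$. For $\kappa\le1/2$ this is $c\sqrt n/(\log n)^{\kappa}$. For $\kappa>1/2$ it matches the bound in $(a_1)$.*

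## 5 A Concrete Example of an Extremal RKBS

We place the rows of a random sign matrix, scaled by $r(N)$, in the unit ball of an RKBS. The next lemma records the standard properties of the matrix that we need. Its second part uses the counting argument of [1].

**Lemma 9.** *There are absolute constants $c_0>0$ and $N_0\ge324$ such that for every $N\ge N_0$ some $A\in\{\pm1\}^{N\times N}$ has the following properties.*

*(i) For $1\le m\le N$, every $m\times m$ submatrix has spectral norm at most $9\sqrt{m\log(eN/m)}$.*

*(ii) For every real $N\times N$ matrix $M$ of rank at most $c_0N$, at least $0.49N^2$ entries satisfy $A_{hx}M_{hx}\le0$.*

By (i), the image of an $m$-sparse vector consists of at most $m$ spikes and a uniformly small remainder. We extract these spikes at every scale of sparsity.

Put $\ell=\lceil\log(eN)\rceil$, and put $m_i=2^i\ell$ for those $i\ge0$ with $2^i\ell<N$. Order the coordinates of $u\in\mathbb R^N$ by decreasing absolute value, breaking ties by index. Write $u=u_*+\sum_iu_i$, where $u_*$ keeps the first $\ell$ coordinates and $u_i$ keeps those of rank in $(m_i,2m_i]$. Let $\mathrm{top}_m$ keep the $m$ largest coordinates of a vector and set the others to zero. Define

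$$
F_A(u):=\sum_i\mathrm{top}_{m_i}(Au_i),
$$

and define $F_{A^\top}$ in the same way. Both maps vanish on the coordinate vectors $\mathbf e_x$.

**Lemma 10** (Splitting). *For $s,t\in(1,2]$ and all $u,v\in\mathbb R^N$,*

$$
\big|\langle v,Au\rangle-\langle v,F_A(u)\rangle-\langle F_{A^\top}(v),u\rangle\big|\le\frac{C}{r(N)}\|u\|_t\|v\|_s. \tag{3}
$$

**Example 1** (The space $\mathcal B_{s,t}$). *For $s,t<2$, let $E_N$ be $\mathbb R^N$ with the norm*

$$
\|u\|_{E_N}:=\|u\|_t+r(N)\sup_{\|v\|_s\le1}\big|\langle A^\top v-F_{A^\top}(v),u\rangle\big|. \tag{4}
$$

*If $t=2$, use $\|u\|_2+r(N)\|Au\|_{s'}$ instead, and if $t<s=2$, use $\|u\|_t$. Up to an equivalent norm, $\mathcal B_{s,t}'$ is the $\ell^2$-sum of the spaces $E_N$ over the powers of two $N\ge N_0$.*

Although $F_{A^\top}$ is nonlinear, (4) is a norm, since the supremum is over linear functionals of $u$. Lemma 10 shows that $E_N$ lies in a space with subspace $\ell^{s'}$ and quotient $\ell^t$, with constants independent of $N$. This is the source of its good geometry.

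Building such *twisted sums* from nonlinear maps goes back to [7, 10], and splitting a vector into sorted blocks is familiar from compressed sensing [5]. The new ingredient is estimate (3).

## 6 Conclusion & Discussion

For a known distribution, the worst-case advantage of an admissible RKBS over Hilbert spaces changes from polynomial to exponential exactly at $1/s+1/t=3/2$. In the extremal spaces, the exponential advantage comes with exponential hardness for statistical queries. Hence the request in [18] for efficient Banach space algorithms has no general solution within that model.

Our lower bounds are worst-case statements about a space obtained by a probabilistic construction. They do not apply to every space with the given types, and Theorem 7(c) does not cover algorithms that inspect individual samples. It would be interesting to find an extremal space defined by an explicit formula.

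## A Appendix: Proofs

### A.1 Proof of Theorem 4

In this subsection, inner products and orthogonality of functions refer to $L^2(\mathbb P)$. Define the seminorm

$$
\Gamma(g)=\Gamma_{\mathbb P}(g):=\sup_{\|f\|_{\mathcal B}\le1}\int fg\,d\mathbb P\le\|g\|_{L^1(\mathbb P)}.
$$

If $\mathbb Q_1,\mathbb Q_2$ have densities $q_1,q_2$, then $\gamma_K(\mathbb Q_1,\mathbb Q_2)=\Gamma(q_1-q_2)$. We first show that $\Gamma$ cannot be large on many nearly orthogonal functions.

**Lemma 11.** *Suppose $\sum_{i=1}^n\langle g_i,\psi\rangle^2\le2\|\psi\|_{L^2(\mathbb P)}^2$ for all $\psi$, and let $\epsilon=\frac1n\sum_i\Gamma(g_i)$.*

*(a) We have $\epsilon\le Cn^{1/2-\kappa}$.*

*(b) If also $|g_i|\le1$ for all $i$ and $n\ge2$, then $\epsilon\le C(\log n)^{-\kappa}$.*

*Proof.* By reflexivity, choose $f_i$ in the unit ball with $\langle f_i,g_i\rangle=\Gamma(g_i)$.

(a) Give the span of the $f_i$ the Euclidean norm $|\cdot|$ from $(a_1)$. Evaluation at $x$ is represented by a vector $\varphi(x)$ with $|\varphi(x)|\le1$, so $\Gamma(g_i)\le Cn^{1-\kappa}|\int g_i\varphi\,d\mathbb P|$. Applying the hypothesis to each coordinate of $\varphi$ gives $\sum_i|\int g_i\varphi\,d\mathbb P|^2\le2$. The claim follows by Cauchy–Schwarz.

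(b) The idea is to couple a Rademacher sum in $\mathcal B$ with one in $\mathcal B'$, so that both type inequalities can be used at once. Let $L=\lfloor\frac18\log_2n\rfloor$. As $\epsilon\le1$, we may assume $L\ge2$.

Let $\mu$ be the uniform law of $a=(i,\tau)\in\{1,\dots,n\}\times\{\pm1\}$. Let $\nu$ be the law of $b=(x,\sigma)$, where $x\sim\mathbb P$ and $\sigma$ is an independent random sign. Put

$$
M(a,b)=\tau\sigma g_i(x),\qquad\Psi(a)=\tau f_i,\qquad\Phi(b)=\sigma K(\cdot,x),
$$

and let $R(a,b)=\tau\sigma f_i(x)$ be the pairing of $\Psi(a)$ with $\Phi(b)$. Both $M$ and $R$ are bounded by 1 and have mean zero in each variable, and $\iint RM\,d\mu\,d\nu=\epsilon$. By hypothesis, the integral operator $L^2(\nu)\to L^2(\mu)$ with kernel $M$ has norm at most $\lambda=\sqrt{2/n}$. So does its adjoint.

For tuples $\mathbf a=(a_1,\dots,a_L)$ and $\mathbf b=(b_1,\dots,b_L)$, define

$$
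z(\mathbf a)=\int\prod_j(1+M(a_j,b))\,d\nu(b),\qquad\tilde z(\mathbf b)=\int\prod_l(1+M(a,b_l))\,d\mu(a).
$$

Call $\mathbf a$ *good* if $|z(\mathbf a)-1|\le L^{-2}$, and call $\mathbf b$ *good* if $|\tilde z(\mathbf b)-1|\le L^{-2}$. Telescoping gives

$$
z(\mathbf a)-1=\sum_{j=1}^L\int M(a_j,b)\prod_{j'<j}(1+M(a_{j'},b))\,d\nu(b).
$$

For fixed $a_1,\dots,a_{j-1}$, the $j$th term has $L^2(\mu)$ norm at most $2^{j-1}\lambda$ as a function of $a_j$. The same argument applies to $\tilde z$. By Markov's inequality, a tuple of either kind with independent entries of density at most $D$ satisfies

$$
\Pr(\text{the tuple is not good})\le DL^22^L\lambda. \tag{5}
$$

Set $\eta=L^24^L\lambda$. Since $n\ge2^{8L}$, we have $\eta\le C/L$. Let $\omega$ be the measure with density

$$
\mathbf 1\{\mathbf a\text{ good}\}\prod_{j,l}(1+M(a_j,b_l))
$$

with respect to $\mu^L\otimes\nu^L$, and let $\omega'$ be its restriction to good $\mathbf b$. For good $\mathbf a$, integrating out $\mathbf b$ gives $z(\mathbf a)^L\le2$. Conditionally on such an $\mathbf a$, the $b_l$ are independent with density at most $2^L/z(\mathbf a)\le2^{L+1}$. Thus (5) shows that $\omega-\omega'$ has mass at most $4\eta$.

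Next, let $w(\mathbf a)=\int R(a_1,b)\prod_j(1+M(a_j,b))\,d\nu(b)$. Then $|w|\le z\le2^L$, and

$$
\int w\,d\mu^L=\epsilon,\qquad\int R(a_1,b_1)\,d\omega=\int_{\text{good}}z^{L-1}w\,d\mu^L.
$$

On good tuples, $|z^{L-1}w-w|\le|z^L-z|\le3/L$. By (5), the other tuples contribute at most $\eta$ to $\int|w|\,d\mu^L$. Therefore

$$
\epsilon\le\int R(a_1,b_1)\,d\omega'+\frac3L+5\eta.
$$

The two marginals of $\omega'$ are supported on good tuples. There their densities are at most $z^L\le2$ and $\tilde z^L\le2$, respectively. Moreover, $\omega'$ is invariant under permutations of either tuple. Cauchy–Schwarz and the two type inequalities now give

$$
\begin{aligned}
\int R(a_1,b_1)\,d\omega'&=\frac1{L^2}\int\sum_{j,l}R(a_j,b_l)\,d\omega'\\
&\le\frac2{L^2}\Big(\mathbb E_{\mu^L}\Big\|\sum_j\Psi(a_j)\Big\|_{\mathcal B}^2\Big)^{1/2}\Big(\mathbb E_{\nu^L}\Big\|\sum_l\Phi(b_l)\Big\|_{\mathcal B'}^2\Big)^{1/2}\le CL^{-\kappa}.
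\end{aligned}
$$

Since $\kappa\le1$, this proves (b). □

*Proof of (2).* Let $C_1$ be a constant valid in both parts of Lemma 11. Take a longest list of functions with $|g_i|\le1$, $\Gamma(g_i)>C_1r(n)$ and $|\langle g_i,g_j\rangle|\le1/n$ for $i\ne j$. The Gram matrix of $n$ such functions would have norm at most 2, contradicting the lemma. So the list has fewer than $n$ members.

Under the hypothesis of (2), $g=(q_1-q_2)/2$ satisfies $|g|\le1$ and $|\langle g,g_i\rangle|\le1/n$. Since $g$ cannot be appended to the list, $\gamma_K(\mathbb Q_1,\mathbb Q_2)=2\Gamma(g)\le2C_1r(n)$.

*The case $\kappa\le1/2$.* Suppose $d_n>C_1r(n)$. Given $g_1,\dots,g_{i-1}$ with $i\le n$, some $f$ in the unit ball has $L^1$ distance greater than $C_1r(n)$ from their span. The Hahn–Banach theorem provides $g_i$ orthogonal to them with $|g_i|\le1$ and $\Gamma(g_i)>C_1r(n)$. After $n$ steps this contradicts Lemma 11(b).

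To bound $e_n$, we may assume $n\ge8$, since $\gamma_K\le2$. Take the functions in (2) for $m=\lfloor n^{1/3}\rfloor$, and let $k(x,y)=m^{-1}\sum_ig_i(x)g_i(y)$, which belongs to $\mathscr K$. If $\gamma_k\le n^{-1/2}$, every integral in (2) is at most $\sqrt{m/n}\le1/m$ in absolute value. Hence $\gamma_K\le Cr(m)\le Cr(n)$.

*The case $\kappa>1/2$.* Put $\alpha=\kappa-1/2$. For $m\ge1$, let $V_m$ be the span of a longest orthonormal list with $\Gamma(g_i)>C_1m^{-\alpha}$. By Lemma 11(a), $\dim V_m<m$. By maximality,

$$
\Gamma(g)\le C_1m^{-\alpha}\|g\|_{L^2(\mathbb P)}\qquad\text{for }g\perp V_m. \tag{6}
$$

If $\|f\|_{\mathcal B}\le1$ and $g$ is the component of $f$ orthogonal to $V_n$, then $\|g\|_{L^2(\mathbb P)}^2=\langle f,g\rangle\le\Gamma(g)$. So (6) gives $d_n\le C_1n^{-\alpha}$.

It remains to bound $e_n$. If $\alpha=1/2$, then $s=t=2$, and we use the kernel of the Hilbert norm in $(a_1)$. So assume $\beta:=1/2-\alpha>0$. We claim that for every $\mathbb P$ and every real $m>0$ there is a finite-dimensional feature map $\varphi$ with $\int\|\varphi\|_2^2\,d\mathbb P\le1$ and

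$$
\Gamma_{\mathbb P}(g)\le Cm^\beta\Big\|\int g\varphi\,d\mathbb P\Big\|_2+Cm^{-\alpha}\|g\|_{L^2(\mathbb P)}\qquad\text{for all }g\in L^2(\mathbb P). \tag{7}
$$

For $m\le1$, take $\varphi=0$. Otherwise let $J=\lceil\log_2m\rceil$ and $U_j=V_1+V_2+V_4+\dots+V_{2^j}$, so that $U_0=\{0\}$. For $1\le j\le J$, let $W_j=U_j\ominus U_{j-1}$, which has dimension at most $2^{j+1}$.

Let $\varphi$ list orthonormal bases of the $W_j$, the $j$th basis multiplied by $\sqrt{w_j}$, where $w_j=c2^{-j}2^{-(J-j)\beta}$. For small $c$ we have $\int\|\varphi\|_2^2\,d\mathbb P\le1$. If $g_j$ is the projection of $g$ on $W_j$, then (6) and Cauchy–Schwarz give

$$
\sum_{j=1}^J\Gamma(g_j)\le C\Big(\sum_{j=1}^J\frac{2^{-2j\alpha}}{w_j}\Big)^{1/2}\Big(\sum_{j=1}^Jw_j\|g_j\|_{L^2(\mathbb P)}^2\Big)^{1/2}\le C2^{J\beta}\Big\|\int g\varphi\,d\mathbb P\Big\|_2.
$$

The remaining component of $g$ is orthogonal to $V_{2^J}$, so (7) follows from (6).

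Finally, we make the features bounded. Put $S_0=\mathcal X$. As long as $\mathbb P(S_j)>0$, let $\varphi_j$ be given by (7) for $\mathbb P(\cdot\mid S_j)$ and $m=2^{-j}n$, and put $S_{j+1}=\{x\in S_j:\|\varphi_j(x)\|_2>2\}$. Markov's inequality gives $\mathbb P(S_j)\le4^{-j}$.

On $S_j\setminus S_{j+1}$, let $\varphi=\varphi_j/2$, using mutually orthogonal target spaces for different $j$. Let $\varphi=0$ on the remaining null set. This defines $k\in\mathscr K$. Apply (7) to the restriction of $q_1-q_2$ to each $S_j\setminus S_{j+1}$, multiply by $\mathbb P(S_j)$, and sum. We obtain

$$
\gamma_K\le C\sum_{j\ge0}\Big[(2^{-j}n)^\beta\gamma_k+4^{-j}(2^{-j}n)^{-\alpha}\Big]\le Cn^\beta\gamma_k+Cn^{-\alpha}.
$$

For $\gamma_k\le n^{-1/2}$, the right side is at most $Cn^{-\alpha}$. □

### A.2 Proof of Lemma 9

Choose the entries independently and uniformly. The norm of an $m\times m$ matrix is at most twice the maximum of its bilinear form over two $1/4$-nets of the sphere, each of size at most $9^m$. There are at most $(eN/m)^{2m}$ submatrices. By Hoeffding's inequality, (i) fails with probability at most

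$$
\sum_{m=1}^N81^m(eN/m)^{2m}e^{-10m\log(eN/m)}\le\sum_{m\ge1}e^{-3m}<\tfrac1{10}.
$$

For (ii), let $n=\lfloor c_0N\rfloor\ge1$. The entries of a matrix of rank at most $n$ are $N^2$ quadratic polynomials in $2nN$ variables. A small perturbation of the variables makes all entries nonzero and preserves every strict agreement in sign with $A$.

Warren's theorem [21] states that $p$ polynomials of degree at most $d$ in $v\le p$ real variables realize at most $(4edp/v)^v$ patterns of nonzero signs. In our case this is $(4eN/n)^{2nN}$, which is at most $\exp(10^{-4}N^2)$ for small $c_0$. A fixed pattern agrees with $A$ in more than $0.51N^2$ entries with probability at most $\exp(-2\cdot10^{-4}N^2)$. So (ii) fails with probability less than $1/2$ for large $N$. □

### A.3 Proof of Lemma 10

Put $\Lambda(m)=9m^{3/2}\sqrt{\log(eN/m)}$. If $w$ has at most $m$ nonzero coordinates, then

$$
\|\mathrm{top}_m(Aw)\|_1\le\Lambda(m)\|w\|_\infty,\qquad\|Aw-\mathrm{top}_m(Aw)\|_\infty\le\frac{\Lambda(m)}m\|w\|_\infty. \tag{8}
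$$

The first bound follows from Lemma 9(i) and Cauchy–Schwarz, and it implies the second. Both also hold for $A^\top$.

Decompose $u$ and $v$ as in Section 5. Let $v^{(i)}=v_*+\sum_{j\le i}v_j$ and $u^{(i)}=u_*+\sum_{j<i}u_j$. Then

$$
\langle v,Au\rangle=\langle v_*,Au_*\rangle+\sum_i\langle v^{(i)},Au_i\rangle+\sum_i\langle A^\top v_i,u^{(i)}\rangle.
$$

The first term is at most $\|v_*\|_1\|u_*\|_1\le\ell^\kappa\|u\|_t\|v\|_s$ in absolute value, and $\ell^\kappa\le C/r(N)$.

Let $\bar u(m)$ be the average of the $m$ largest absolute coordinates of $u$, and define $\bar v(m)$ similarly. With $p_i=\mathrm{top}_{m_i}(Au_i)$, we have

$$
\langle v^{(i)},Au_i\rangle-\langle v,p_i\rangle=\langle v^{(i)},Au_i-p_i\rangle-\langle v-v^{(i)},p_i\rangle.
$$

Moreover,

$$
\|u_i\|_\infty\le\bar u(m_i),\qquad\|v^{(i)}\|_1\le2m_i\bar v(m_i),\qquad\|v-v^{(i)}\|_\infty\le\bar v(m_i).
$$

By (8), the difference above is at most $3\Lambda(m_i)\bar u(m_i)\bar v(m_i)$ in absolute value. The same bound holds for $\langle A^\top v_i,u^{(i)}\rangle-\langle\mathrm{top}_{m_i}(A^\top v_i),u\rangle$. It therefore suffices to bound

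$$
\sum_i\Lambda(m_i)\bar u(m_i)\bar v(m_i)\le\theta\sum_i\xi_i\zeta_i,
$$

where $\xi_i=m_i^{1/t}\bar u(m_i)$, $\zeta_i=m_i^{1/s}\bar v(m_i)$, and

$$
\theta=\max_{\ell\le m\le N}9m^{\kappa-1/2}\sqrt{\log(eN/m)}.
$$

If $\kappa\le1/2$, then $\theta\le9\ell^\kappa$. If $\kappa>1/2$, then $\theta\le CN^{\kappa-1/2}$, because $x^{\kappa-1/2}\sqrt{\log(e/x)}$ is bounded on $(0,1]$. In both cases $\theta\le C/r(N)$.

Since $\bar u$ is nonincreasing, Hardy's inequality gives

$$
\sum_i\xi_i^t\le2\sum_{m=1}^N\bar u(m)^t\le2(t')^t\|u\|_t^t.
$$

Similarly, $\|\zeta\|_s\le C\|v\|_s$. As $s,t\le2$, we conclude that

$$
\sum_i\xi_i\zeta_i\le\|\xi\|_2\|\zeta\|_2\le\|\xi\|_t\|\zeta\|_s\le C\|u\|_t\|v\|_s.\qquad\square
$$

### A.4 Proof of Theorem 5

We need a special case of a result of Kalton [9]. We include a proof to exhibit the uniformity of the constant.

**Lemma 12.** *Let $Y$ be a subspace of a finite-dimensional normed space $Z$. Suppose $Y$ has type 2 with constant $T_1$, and $Z/Y$ has type $p\in(1,2)$ with constant $T_2$. Then $Z$ has type $p$ with a constant depending only on $p,T_1,T_2$.*

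*Proof.* Let $T<\infty$ be the best type $p$ constant of $Z$. Take vectors with $\sum_i\|x_i\|^p=1$, and fix an integer $m$. At most $m$ of them have $\|x_i\|^p>1/m$, and their signed sum has norm at most $m$. Group the others greedily into at most $m+1$ groups, the $j$th having mass $w_j=\sum\|x_i\|^p\le2/m$.

Let $S_j$ be the Rademacher sum over group $j$, and let $y_j$ be a nearest point of $Y$ to $S_j$. Then $\|y_j\|\le2\|S_j\|$ and $(\mathbb E\|S_j-y_j\|^2)^{1/2}\le T_2$. With new independent signs $\varrho_j'$, the sum $\sum_jS_j$ has the same law as $\sum_j\varrho'_j(S_j-y_j)+\sum_j\varrho'_jy_j$. Also,

$$
\Big(\mathbb E\Big\|\sum_j\varrho'_jy_j\Big\|^2\Big)^{1/2}\le2T_1T\Big(\sum_jw_j^{2/p}\Big)^{1/2}\le2T_1T(2/m)^{1/p-1/2}.
$$

Choose $m$, depending only on $p$ and $T_1$, so that the last expression is at most $T/2$. Then $T\le m+(m+1)T_2+T/2$, which proves the lemma. □

*Geometry of the blocks.* Suppose first that $s,t<2$. Let $Z_N$ be $\mathbb R^N\times\mathbb R^N$ with the norm

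$$
\|(y,u)\|=\|u\|_t+\sup_{\|v\|_s\le1}\big|\langle v,y\rangle+r(N)\langle A^\top v-F_{A^\top}(v),u\rangle\big|.
$$

By (3), the supremum differs from $\|y+r(N)F_A(u)\|_{s'}$ by at most $C\|u\|_t$. In particular it is finite.

The subspace $\{(0,u)\}$ is $E_N$. The subspace $Y_N=\{(y,0)\}$ is isometric to $\ell^{s'}_N$. Taking $y=-r(N)F_A(u)$ shows that the quotient norm of $Z_N/Y_N$ lies between $\|u\|_t$ and $C\|u\|_t$.

Since $\ell^{s'}$ has type 2, Lemma 12 shows that $Z_N$ has type $t$, uniformly in $N$. The dual $Z_N'$ has the subspace $Y_N^\perp$, which is uniformly isomorphic to $\ell_N^{t'}$, with quotient $\ell_N^s$. So Lemma 12 also shows that $Z_N'$ has type $s$, uniformly in $N$. These types pass to the subspace $E_N$ and the quotient $E_N'$.

The $\ell^2$-sums of the spaces $\ell_N^{s'}$ and of the spaces $\ell_N^t$ are uniformly convex. By $(a_2)$, the $\ell^2$-sum of the $Z_N$ is superreflexive. Hence so is its subspace $E$, the $\ell^2$-sum of the $E_N$.

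Finally, we have

$$
\|\mathbf e_x\|_{E_N}\le C,\qquad r(N)|(Au)_h|\le\|u\|_{E_N}. \tag{9}
$$

The first inequality holds because $F_A(\mathbf e_x)=0$. For the second, take $v=\mathbf e_h$ in (4).

If $t=2$, then $r(N)=N^{-1/s'}$ and $E_N$ is a subspace of $\ell^2\oplus\ell^{s'}$. If $t<s=2$, then $r(N)=N^{-1/t'}$ and $E_N=\ell_N^t$. In both cases the types, the superreflexivity of $E$ and (9) are immediate.

*The RKBS.* Identify $\mathbb N$ with the disjoint union of the coordinate sets $I_N$ of the blocks. By $(a_3)$ and (9), $E$ has an equivalent uniformly convex, uniformly Fréchet differentiable norm with $\|\mathbf e_x\|\le1$ for all $x$. Let $\mathcal B_{s,t}$ be its dual, whose norm has the same two properties.

Both spaces are separable spaces of functions on $\mathbb N$ with continuous evaluations, and $K(\cdot,x)=\mathbf e_x$. So $\mathcal B_{s,t}$ is admissible and has the required types. The embedding of a probability measure is its mass function, so the embedding is injective. Regard the row $A_h$ as a function supported on $I_N$. By (9),

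$$
\|\rho A_h\|_{\mathcal B_{s,t}}\le1\quad\text{for all }h,\qquad\text{where }\rho=c\,r(N). \tag{10}
$$

*The lower bounds.* Let $\mathbb P_N$ be uniform on $I_N$. If $v_1,\dots,v_N$ lie in a space of dimension $n\le c_0N$, then the matrix $(v_h(x))$ has rank at most $n$. Wherever $A_h(x)v_h(x)\le0$, we have $|\rho A_h(x)-v_h(x)|\ge\rho$. Averaging over $h$ and using Lemma 9(ii) gives $d_n(\mathcal B_{s,t},\mathbb P_N)\ge0.49\rho$.

Next, Lemma 9(i) with $m=N$ gives

$$
\sum_h\Big(\int A_h\psi\,d\mathbb P_N\Big)^2\le81\int\psi^2\,d\mathbb P_N\qquad\text{for all }\psi.
$$

Let $\bar A_h=\int A_h\,d\mathbb P_N$, and call $h$ *balanced* if $\bar A_h^2\le1/2$. Taking $\psi=1$ shows that at least $N-162\ge N/2$ indices are balanced.

Put $g_h=(A_h-\bar A_h)/2$ on $I_N$ and $g_h=0$ elsewhere, and let $\mathbb Q_h=(1+g_h)\mathbb P_N\in\mathscr D(\mathbb P_N)$. By (10), every balanced $h$ satisfies

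$$
\gamma_K(\mathbb Q_h,\mathbb P_N)\ge\rho(1-\bar A_h^2)/2\ge\rho/4. \tag{11}
$$

On the other hand, applying the bound on the rows to $\psi$ minus its mean gives

$$
\sum_h\Big(\int\psi\,d(\mathbb Q_h-\mathbb P_N)\Big)^2\le21\int\psi^2\,d\mathbb P_N. \tag{12}
$$

Given $k\in\mathscr K$, sum (12) over the coordinates of its feature map. It follows that some balanced $h$ satisfies

$$
\gamma_k(\mathbb Q_h,\mathbb P_N)^2\le42/N. \tag{13}
$$

Hence $e_n(\mathcal B_{s,t},\mathbb P_N)\ge\rho/4$ whenever $N\ge42n$.

For (a), take the smallest block with $N\ge\max(42,1/c_0)n$. Then $N\le Cn$, so $r(N)\ge c\,r(n)$.

For (b), let $\mathbb P$ be the mixture of the $\mathbb P_N$ with $N=2^{2^j}\ge N_0$, with weights $w_j$ proportional to $j^{-2}$. Take the least such $j$ with $N\ge\max(42,1/c_0)n$. Then $\log N\le C\log n$ and $w_j\ge c(\log\log n)^{-2}$. Since $\mathbb P\ge w_j\mathbb P_N$, we have $d_n(\mathcal B_{s,t},\mathbb P)\ge0.49w_j\rho$. Replacing the pair $(\mathbb Q_h,\mathbb P_N)$ by $((1+g_h)\mathbb P,\mathbb P)$ multiplies both distances by $w_j$. So $e_n(\mathcal B_{s,t},\mathbb P)\ge w_j\rho/4$. □

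### A.5 Proofs of Corollaries 6 and 8

By $(a_3)$, an admissible space has some type $s>1$, so $\kappa>1-1/t$. Theorem 4 then gives both upper bounds in Corollary 6. For the lower bound, choose $s$ so close to 1 that $\kappa\le\min(1/2,\,1-1/t+\eta/2)$, and apply Theorem 5(b).

For Corollary 8, suppose that a Euclidean norm on the block $E_N\subset\mathcal B'_{s,t}$ satisfies $|u|\le\|u\|\le D|u|$. The kernel given by the inner products of the $\mathbf e_x$ on $I_N$, extended by zero, belongs to $\mathscr K$. It satisfies $\gamma_K\le D\gamma_k$ for measures on $I_N$. By (11) and (13), $D\ge c\sqrt N\,r(N)$.

For general $n$, take an $n$-dimensional subspace containing the largest block with $N\le n$. Values of $n$ below the smallest block size are absorbed in the constant. □

### A.6 Proof of Theorem 7

Take $\mathbb P=\mathbb P_N$ and the labelings $A_h$, and choose the constant in $\epsilon$ so that $\epsilon\le\rho/4$. Given (10)–(12), the three arguments are standard.

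(a) By (10), the minimizer has norm at most $1/\rho$. The 1-Lipschitz loss $z\mapsto\min(1,\max(0,1-z))$, evaluated at $z=yf$, dominates the classification error and vanishes on the sample. Symmetrization and the contraction principle [14, Chapter 4] bound the expected error by

$$
\frac2{\rho m}\,\mathbb E\Big\|\sum_{j=1}^m\varrho_jK(\cdot,X_j)\Big\|_{\mathcal B'}\le\frac C\rho\,m^{-(1-1/t)}.
$$

(b) We use the dimension argument, as in [11]. Condition on the unlabeled sample and on the internal randomness of the machine. Its outputs for the $N$ labelings then lie in one space of dimension at most $m+1\le c_0N$. By Lemma 9(ii), their average error is at least $0.49$. Taking expectations proves the claim.

(c) We follow [4]. Let the oracle return $\int\psi\,d\mathbb P$ whenever that answer is allowed. Fix the internal randomness of an algorithm making at most $q$ queries, and consider its run on $\mathbb Q=\mathbb P$. By (12), each answer is also allowed for all but at most $21/\delta^2$ of the measures $\mathbb Q_h$.

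For a uniformly random balanced $h$, the runs on $\mathbb P$ and on $\mathbb Q_h$ therefore differ with probability at most $42q/(N\delta^2)$. By (11), a correct algorithm needs this probability to be at least $1/3$. Hence $q\ge N\delta^2/126$. □
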